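\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemmaA}{Lemma}
\renewcommand{\thelemmaA}{A.\arabic{lemmaA}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}

\title{On the Exact Condition for Consistency of\\ Two-Sample Tests Based on Ball Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we determine which sequences of alternatives are detected by the permutation test based on ball divergence. For samples of sizes $n$ and $m$, Banerjee and Ghosh proved that this test is consistent in any dimension if the ball divergence $\Theta^2$ is of larger order than $\lambda=(n^{-1/2}+m^{-1/2})^2$. We replace $\Theta^2/\lambda$ by an explicit index $\kappa$, which is never smaller and can be larger by a factor of order $\lambda^{-1/2}$. We show that the expected p-value is at most a universal constant times $1/\kappa$. We then prove the converse: for comparable sample sizes, the test is consistent at every level if and only if $\kappa\to\infty$. Apart from the absence of ties, nothing is assumed about the distributions, the dimension or the distance. As a consequence, the same test is minimax rate optimal over a scale of classes whose separation rates range from $\lambda$ down to $\lambda^{3/2}$. We also find its exact consistency boundary in the normal location example of Banerjee and Ghosh.
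\end{abstract}

\section{Introduction}

Suppose that we observe two independent samples $X_1,\ldots,X_n\stackrel{iid}{\sim}F$ and $Y_1,\ldots,Y_m\stackrel{iid}{\sim}G$ in $\R^d$ and want to test $H_0:F=G$. Many tests for this problem use the data only through pairwise distances, so they remain available when $d$ is large. Examples are the tests of \citet{FR}, \citet{BF} and \citet{MMD}. \citet{ZS} and \citet{YZ} studied the power of energy and kernel tests in high dimensions. \citet{Pan} introduced the ball divergence $\Theta^2$, which compares the masses that $F$ and $G$ give to random balls. \citet{DCM} developed a related test based on distance profiles.

The work closest to ours is that of \citet{BG}, whose results we quote with the numbering of their arXiv version. They proved that the minimax rate of separation in $\Theta^2$ is $\lambda=(1/\sqrt n+1/\sqrt m)^2$ and that their permutation test attains it (Theorems 4.1 and 4.2). From this, they deduced that the test is consistent whenever $\Theta^2/\lambda\to\infty$, however the dimension grows (Theorems 4.3 and 4.4). We know of no sharper guarantee for this test. But their lower bound rests on one-dimensional alternatives. It does not say whether $\Theta^2/\lambda\to\infty$ is needed for a given high-dimensional sequence $(F,G)$.

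More is known for statistics that are quadratic forms with a fixed kernel. For tests of means, the noise level is governed by the Hilbert--Schmidt norm of the covariance \citep{BS,Baraud,CQ}. \citet{BlF} gave non-asymptotic bounds of this kind, which cover kernel tests as well. \citet{Erm} found necessary and sufficient conditions for uniform consistency of some univariate goodness-of-fit tests, including the Cram\'er--von Mises test. These results do not apply to the ball divergence statistic, since its balls are chosen by the data and depend on the sample labels.

In this article, we give a necessary and sufficient condition for the consistency of the test of \citet{BG}. A Hilbert--Schmidt norm $\sigma$ appears in it, as one may expect from the work above, but the random balls have two further effects. The noise level is $\lambda\max\{\sigma,\sqrt\lambda\}$ and not $\lambda\sigma$. Also, the signal is not $\Theta^2$ but a version of it in which the contribution of each center is truncated. The harder part is necessity, which needs a lower bound on the upper tail of the permutation distribution for arbitrary $F$ and $G$.

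Section 2 describes the test and defines the index $\kappa$. Section 3 contains the two main theorems. In Section 4, we use them to obtain minimax rates and to study shrinking alternatives. Section 5 lists some open questions. The proofs are collected in the Appendix.

\section{The test based on ball divergence and an index of detectability}

Let $\rho$ be a jointly measurable, non-negative function of two points of the sample space. It need not be a metric, so all the generalized distances of \citet{BG} are allowed. Write
\[
\B(u,v)=\{x:\rho(x,u)\le\rho(v,u)\}
\]
for the ball with center $u$ that passes through $v$. Let $Z_1,\ldots,Z_N$ be the pooled sample, where $N=n+m$. The $X_i$'s occupy the positions $I_1=\{1,\ldots,n\}$ and the $Y_i$'s occupy $I_2=\{n+1,\ldots,N\}$. Put $\B_{ij}=\B(Z_i,Z_j)$, and let $\hat F_{ij}$ and $\hat G_{ij}$ be the empirical distributions of the observations in $I_1\setminus\{i,j\}$ and $I_2\setminus\{i,j\}$. The statistic of \citet{BG} is
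\[
T=\frac1{n(n-1)}\sum_{i\ne j\in I_1}\{\hat F_{ij}(\B_{ij})-\hat G_{ij}(\B_{ij})\}^2
+\frac1{m(m-1)}\sum_{i\ne j\in I_2}\{\hat F_{ij}(\B_{ij})-\hat G_{ij}(\B_{ij})\}^2 .
\]
Let $T_\pi$ be its value when the pooled sample is rearranged by a permutation $\pi$. The permutation test rejects $H_0$ at level $\alpha$ if $p<\alpha$, and its Monte Carlo version rejects if $p_B<\alpha$, where
\[
p=\frac1{N!}\sum_\pi\1\{T_\pi\ge T\},\qquad
p_B=\frac1{B+1}\Big(1+\sum_{i=1}^B\1\{T_{\pi_i}\ge T\}\Big),
\]
and $\pi_1,\ldots,\pi_B$ are independent uniform permutations.

Let $M=(F+G)/2$ and $\Delta=F-G$. Throughout, we take $n,m\ge4$ and assume the following.
\begin{itemize}
\item[(A)] For $M$-almost every $u$, the distribution of $\rho(Z,u)$, $Z\sim M$, has no atoms.
\end{itemize}
This only rules out ties. It is also used implicitly in Lemmas A.1 and A.3 of \citet{BG}.

The discrepancy seen from a center $u$ is
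\[
g(u)=\int\Delta(\B(u,v))^2\,dF(v)=\int\Delta(\B(u,v))^2\,dG(v)\in[0,1].
\]
The two integrals agree because $\Delta_u(r)=\Delta\{x:\rho(x,u)\le r\}$ is continuous, has bounded variation and vanishes at both ends, so that $\int\Delta_u^2\,d\Delta_u=0$. The ball divergence and its truncation at height $t>0$ are
\[
\Theta^2=\int g\,d(F+G)\qquad\text{and}\qquad\Theta_t^2=\int\min\{g,t\}\,d(F+G).
\]

Next, identify $\B(u,v)$ with the pair $(u,v)$, so that $\nu=M\otimes M$ is the law of a random ball. For $P\in\{F,G\}$, put
\[
\Gamma_P(\B,\B')=P(\B\cap\B')-P(\B)P(\B'),\qquad
\sigma_P^2=\iint\Gamma_P^2\,d\nu\,d\nu,\qquad \sigma^2=\sigma_F^2+\sigma_G^2\le\tfrac18 .
\]
Thus $\sigma$ is small when two random balls are nearly independent events. Finally, define
\begin{equation}\label{kappa}
s=\max\{\sigma,\sqrt\lambda\}\qquad\text{and}\qquad
\kappa=\frac{\Theta_s^2}{\lambda s}=\frac1\lambda\int\min\Big\{\frac gs,1\Big\}\,d(F+G).
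\end{equation}
Since $g\le1$ and $s\le1$, we have
\begin{equation}\label{compare}
\frac{\Theta^2}{\lambda}\le\kappa\le\frac{\Theta^2}{\lambda s}\le\frac{\Theta^2}{\lambda^{3/2}},
\qquad\text{and}\qquad\kappa\ge\frac{\Theta_t^2}{\lambda t}\quad\text{for all }t\ge s.
\end{equation}

\section{Behavior of the test when the dimension and the sample sizes vary freely}

\subsection{A finite sample bound on the type II error}

\begin{thm}\label{upper}
There is a universal constant $C$ such that, for all $n,m\ge4$, all $\rho$, and all $F,G$ satisfying (A),
\[
\E(p)\le C/\kappa .
\]
In particular, the type II error of the level $\alpha$ permutation test is at most $C/(\alpha\kappa)$.
\end{thm}

By the first inequality in \eqref{compare}, this contains Theorems 4.2--4.4 of \citet{BG} under (A). It is strictly stronger. In Section 4.2, we shall see alternatives with $\Theta^2/\lambda\to0$ and $\kappa\to\infty$.

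\subsection{A necessary and sufficient condition for consistency}

The next theorem shows that, for comparable sample sizes, no weaker condition than $\kappa\to\infty$ will do.

\begin{thm}\label{lower}
For all $R\ge1$ and $\kappa_0>0$, there exist $c>0$ and $n_0$, depending only on $R$ and $\kappa_0$, with the following property. If $n,m\ge n_0$ and $1/R\le n/m\le R$, then for all $\rho$ and all $F,G$ satisfying (A),
\[
\kappa\le\kappa_0\quad\Longrightarrow\quad\E(p)\ge c.
\]
In this case, the type II error is at least $c/2$ at every level $\alpha\le c/2$.
\end{thm}

Unlike a minimax lower bound, this applies to each individual pair $(F,G)$. The two theorems together give our main result.

\begin{cor}\label{iff}
Let $n\asymp m\to\infty$, and let $d,\rho,F,G$ vary arbitrarily subject to (A). Fix an integer $B\ge1$ and $\alpha_0\in(1/(B+1),1)$. The following statements are equivalent.
\begin{itemize}
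\item[(a)] $\kappa\to\infty$.
\item[(b)] For every $\alpha\in(0,1)$, the power of the level $\alpha$ permutation test tends to one.
\item[(c)] The power of the level $\alpha_0$ test based on $B$ random permutations tends to one.
\end{itemize}
\end{cor}

By \eqref{compare}, the condition $\Theta^2/\lambda\to\infty$ is therefore necessary when $\sigma$ stays away from zero, while $\Theta^2/\lambda^{3/2}\to\infty$ is always necessary in this setting.

\section{Minimax rates and shrinking alternatives}

In this section, $\rho$ is the $\ell_2$ distance, and $H$ is the uniform distribution on the unit sphere of $\R^d$, $d\ge2$.

\subsection{Minimax rate optimality over a scale of classes}

Consider classes of alternatives $\mathcal G(\epsilon)$, $\epsilon>0$. We say that \emph{the minimax rate is $\epsilon_0$ and the test attains it} if, for $0<\alpha<1$ and $0<\zeta<1-\alpha$, there are positive constants $c_0$ and $C_0$ such that
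\begin{itemize}
\item[(a)] every level $\alpha$ test has maximum type II error at least $\zeta$ over $\mathcal G(c_0\epsilon_0)$, and
\item[(b)] the level $\alpha$ permutation test based on $T$ has maximum type II error at most $\zeta$ over $\mathcal G(C_0\epsilon_0)$.
\end{itemize}

\begin{thm}\label{scale}
Let $\sqrt\lambda\le t\le1$ and $d\ge8/t^2$. Let $\mathcal F_t(\epsilon)$ be the class of pairs $(F,G)$ on $\R^d$ that satisfy (A), $\sigma\le t$ and $\Theta_t^2>\epsilon$. For these classes, the minimax rate is $\lambda t$ and the test attains it. The constants depend only on $\alpha$ and $\zeta$.
\end{thm}

For $t=1$, neither the bound on $\sigma$ nor the truncation has any effect, and we recover the minimax theorem of \citet{BG}. As $t$ decreases, the rate goes down to $\lambda^{3/2}$. The test does not use $t$, so it is optimal for all these classes at once. For directional data with bounded densities, the gain can be expressed in terms of $\Theta^2$ itself.

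\begin{thm}\label{sphere}
Let $L\ge2$ and $2\le d\le\min\{n,m\}$. Let $\mathcal S(\epsilon)$ be the class of pairs $(F,G)$ that have densities with values in $[1/L,L]$ with respect to $H$ and satisfy $\Theta^2>\epsilon$. For these classes, the minimax rate is $\lambda/\sqrt d$ and the test attains it. The constants depend only on $\alpha$, $\zeta$ and $L$.
\end{thm}

This does not mean that testing gets easier as $d$ grows, since $\Theta^2=O(1/d)$ on this class. It means that the condition $\Theta^2/\lambda\to\infty$ overstates the required sample size by a factor of order $\sqrt d$.

\subsection{Some examples of shrinking alternatives}

For a unit vector $w$ and $0<\delta\le1/2$, let $F_{w,\delta}$ have density $1+\delta\,\mathrm{sign}(x^\top w)$ with respect to $H$. Take $F=F_{w,\delta}$, $G=H$ and $n=m=d$. Lemmas \ref{Lsphere} and \ref{Lmix} give $\Theta^2/\lambda\asymp\delta^2$ and $\kappa\asymp\delta^2\sqrt n$. So the condition of \citet{BG} never holds here, but the test is consistent at every level exactly when $\delta n^{1/4}\to\infty$.

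One may ask whether the truncation in \eqref{kappa} can be dropped. It cannot, because $\Theta^2$ may come mostly from centers that are too rare to appear in the sample.

\begin{prop}\label{trunc}
There is a sequence of pairs $(F,G)$ satisfying (A), with $n=m\to\infty$, for which $\Theta^2/(\lambda s)\to\infty$ but $\liminf\E(p)>0$.
\end{prop}

Finally, consider $F=\prod_{i=1}^d\mathcal N_1(d^{-\beta},1)$ and $G=\prod_{i=1}^d\mathcal N_1(-d^{-\beta},1)$ with $n\asymp m\asymp d^\gamma$, $\gamma>0$. Proposition 4.1 of \citet{BG} states that the test is consistent if $\gamma>\min\{4\beta-1,2\beta\}$, which covers all $\beta\le1/4$, and that no test has nontrivial power if $\gamma<2\beta-1$. We settle the behavior of the test in the remaining range, boundary included.

\begin{prop}\label{normal}
In this example, let $\beta>1/4$. Then, as $d\to\infty$, we have $\sigma\asymp1$ and $\Theta^2\asymp d^{1-4\beta}+d^{-2\beta}$. Hence the test is consistent at every level if and only if $\gamma>\min\{4\beta-1,2\beta\}$.
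\end{prop}

\section{Concluding remarks}

We have shown that a single population index decides whether the ball divergence test is consistent, in any dimension and for any distance without ties. The earlier condition $\Theta^2/\lambda\to\infty$ is exact when random balls remain correlated, as in the normal example. When they are nearly independent, the test can detect much smaller divergences.

Some questions remain. Theorem \ref{upper} holds for all sample sizes, but we have proved its converse only when they are comparable. For the test based on all permutations, the converse concerns small levels, and we do not claim that a bounded $\kappa$ rules out consistency at each fixed level. We have also not optimized the constants or their dependence on $\alpha$ and $\zeta$. It would be interesting to find the corresponding index for $k$-sample problems and for tests of independence.

\section*{Appendix: Proofs and technical details}

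By symmetry, we take $n\le m$. Then $1/n\le\lambda\le4/n$ and $\lambda\le s\le1$. We write $\tau=\lambda s$, so that $\tau^2\ge\lambda^3$. The letters $c,C$ denote positive constants that may change from line to line. They are universal up to the end of the proof of Theorem \ref{upper}. After that, they may depend on the fixed parameters of the statement being proved.

For distinct $i,j$ in the same block $I\in\{I_1,I_2\}$, put $w_{ij}=1/\{|I|(|I|-1)\}$. Sums over $i,j$ run over such pairs, so $\sum w_{ij}=2$. For $k\notin\{i,j\}$, put $a_{ijk}=1/|I_1\setminus\{i,j\}|$ if $k\in I_1$, and $a_{ijk}=-1/|I_2\setminus\{i,j\}|$ if $k\in I_2$.

An \emph{allocation} gives each position $k$ a type $P_k\in\{F,G\}$, where the two types are regarded as distinct even if $F=G$. Under an allocation, the $Z_k\sim P_k$ are independent. The data follow the \emph{original allocation}, with type $F$ on $I_1$ and type $G$ on $I_2$. Given $\pi$, the permuted data follow some other allocation. For any allocation, define $\Delta_{ij}=\Delta(\B_{ij})$ and
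\[
e_{ijk}=\1\{Z_k\in\B_{ij}\}-P_k(\B_{ij}),\qquad
\xi_{ij}=\sum_{k\ne i,j}a_{ijk}e_{ijk},\qquad
\eta_{ij}=\sum_{k\ne i,j}a_{ijk}\1\{P_k=F\}.
\]
Since $\sum_ka_{ijk}=0$, the statistic computed from $Z_1,\ldots,Z_N$ is
\begin{equation}\label{rep}
\sum w_{ij}(\eta_{ij}\Delta_{ij}+\xi_{ij})^2 .
\end{equation}
For the original allocation, $\eta_{ij}=1$. We also put
\[
T^\circ=\sum w_{ij}\xi_{ij}^2\qquad\text{and}\qquad\mu_0=\frac16\sum w_{ij}\sum_{k\ne i,j}a_{ijk}^2 .
\]
The number $\mu_0$ does not depend on the allocation. We use the following facts repeatedly.
\begin{itemize}
\item[(F1)] Let $b_k=1/n$ on $I_1$ and $b_k=1/m$ on $I_2$. Then $b_ib_j\le w_{ij}\le2b_ib_j$ and $b_k\le|a_{ijk}|\le2b_k\le2\lambda$. Define the \emph{weight} of a tuple of at most four distinct indices as the product of their $b_k$'s. Since $\sum b_k=2$ and $\sum b_k^2\le\lambda$, the sum of the products of weights over all pairs of tuples sharing at least $r$ indices is at most $C\lambda^r$.
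\item[(F2)] The law of $\B_{ij}$ is at most $4\nu$. So $\E\,\Gamma_P(\B_{ij},\B_{i'j'})^2\le16\sigma^2$ if $\{i,j\}$ and $\{i',j'\}$ are disjoint. Also, $\E\{\omega(Z_i)\Delta_{ij}^2\}\le\int\omega g\,d(F+G)$ for any function $\omega\ge0$.
\item[(F3)] Given $Z_i,Z_j$, the $e_{ijk}$'s are independent, centered and bounded by one. So $\E(\xi_{ij}^2\mid Z_i,Z_j)\le C\lambda$ and $\E(\xi_{ij}^4\mid Z_i,Z_j)\le C\lambda^2$.
\end{itemize}

The proof of Theorem \ref{upper} compares moments of the observed and permuted statistics, in the spirit of \citet{KBW} and \citet{BG}. The gain comes from centering both at $\mu_0$.

\begin{lemmaA}\label{Lnull}
For every allocation, $\E(T^\circ-\mu_0)^2\le C(\tau^2+\lambda^2\Theta^2)$.
\end{lemmaA}

\begin{proof}[\bf Proof]
Expanding the squares, we get $T^\circ=Q+D$, where
\begin{equation}\label{QD}
Q=\sum_{i,j,k,l}w_{ij}a_{ijk}a_{ijl}\,e_{ijk}e_{ijl},\qquad
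D=\sum_{i,j,k}w_{ij}a_{ijk}^2\,e_{ijk}^2,
\end{equation}
and the indices in each tuple are distinct. The expectation $\E(e_{ijk}e_{ijl}e_{i'j'k'}e_{i'j'l'})$ vanishes unless each of $k,l,k',l'$ occurs in both tuples. If it does not vanish and exactly two indices are shared, then $\{k,l\}=\{k',l'\}$ and the two balls are independent. It then equals $\E\{\Gamma_{P_k}(\B_{ij},\B_{i'j'})\Gamma_{P_l}(\B_{ij},\B_{i'j'})\}$, which is at most $16\sigma^2$ in absolute value. When three or more indices are shared, we bound it by one. By (F1),
\[
\E Q^2\le C(\lambda^2\sigma^2+\lambda^3)\le C\tau^2 .
\]

Each coefficient in $D$ is at most $C\lambda$ times the weight of its triple, and terms with disjoint triples are independent. So $\Var(D)\le C\lambda^3$. Next, $\E e_{ijk}^2=\E[P_k(\B_{ij})\{1-P_k(\B_{ij})\}]$. By (A), $P_j(\B_{ij})$ is uniform on $(0,1)$, and it differs from $P_k(\B_{ij})$ by at most $|\Delta_{ij}|$. Hence $|\E e_{ijk}^2-1/6|\le\E|\Delta_{ij}|\le\Theta$, which gives $|\E D-\mu_0|\le C\lambda\Theta$.
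\end{proof}

\begin{lemmaA}\label{Lperm}
Let $\pi$ be a uniform permutation independent of the data, and let $T^\circ_\pi$ be $T^\circ$ for the permuted data and their allocation. Then $\E(T_\pi-T_\pi^\circ)^2\le C\lambda^2\Theta^2$.
\end{lemmaA}

\begin{proof}[\bf Proof]
By \eqref{rep}, $T_\pi-T^\circ_\pi=\sum w_{ij}(\eta_{ij}^2\Delta_{ij}^2+2\eta_{ij}\Delta_{ij}\xi_{ij})$. Jensen's inequality, (F2) and (F3) give
\[
\E\{(T_\pi-T_\pi^\circ)^2\mid\pi\}\le C\Theta^2\sum w_{ij}(\eta_{ij}^4+\lambda\eta_{ij}^2).
\]
Each $\eta_{ij}$ is within $4\lambda$ of the difference between the proportions of type $F$ in the two blocks. By the inequality of \citet{Hoe} for sampling without replacement, each proportion deviates from $n/N$ by more than $x$ with probability at most $2e^{-2nx^2}$. So $\E\eta_{ij}^2\le C\lambda$ and $\E\eta_{ij}^4\le C\lambda^2$.
\end{proof}

\begin{lemmaA}\label{Lsignal}
Let $\omega$ be a measurable function with values in $[0,1]$, and let $\theta=\int\omega g\,d(F+G)$. Under the original allocation, $S_1=\sum w_{ij}\omega(Z_i)\Delta_{ij}^2$ and $S_2=\sum w_{ij}\omega(Z_i)\Delta_{ij}\xi_{ij}$ satisfy
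\[
\E S_1=\theta,\qquad\Var(S_1)\le C\lambda\theta\,(s+\sup\omega g),\qquad\E S_2^2\le C\lambda\theta s .
\]
\end{lemmaA}

\begin{proof}[\bf Proof]
The formula for $\E S_1$ is immediate. Expand $S_2$ over triples $(i,j,k)$. The product of two terms has mean zero unless $k$ and $k'$ occur in both triples. If only one index is shared, this forces $k=k'$, and by (F2) and the Cauchy--Schwarz inequality,
\[
\big|\E\{\omega(Z_i)\Delta_{ij}\,\omega(Z_{i'})\Delta_{i'j'}\,\Gamma_{P_k}(\B_{ij},\B_{i'j'})\}\big|\le4\theta\sigma .
\]
If more indices are shared, the mean is at most $\theta$ in absolute value. So (F1) gives $\E S_2^2\le C\theta(\lambda\sigma+\lambda^2)$.

The part of $S_1$ coming from $I_1$ is a U-statistic with kernel $\psi(u,v)=\omega(u)\Delta(\B(u,v))^2$. Its variance is at most
\[
C\lambda\{\Var_F(\psi_1)+\Var_F(\psi_2)\}+C\lambda^2\iint\psi^2\,dF\,dF,
\]
where $\psi_1=\omega g$ and $\psi_2(x)=\int\psi(u,x)\,dF(u)$. Here $\Var_F(\psi_1)\le\theta\sup\omega g$ and $\iint\psi^2\,dF\,dF\le\theta$. For $\psi_2$, the identity $\Delta_u(r)^2=-2\int_r^\infty\Delta_u\,d\Delta_u$ gives
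\[
\psi_2(x)=-2\iint\phi(\B(u,v))\,\1\{x\in\B(u,v)\}\,d\Delta(v)\,dF(u),
\]
where $\phi(\B(u,v))=\omega(u)\Delta(\B(u,v))$. Since $F\otimes|\Delta|\le4\nu$, we obtain
\[
\Var_F(\psi_2)\le C\iint|\phi(\B)\phi(\B')\Gamma_F(\B,\B')|\,d\nu\,d\nu\le C\sigma\int\phi^2\,d\nu\le C\sigma\theta .
\]
The part coming from $I_2$ is bounded in the same way.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{upper}]
We may assume $\kappa\ge1$. Take $\omega=\min\{1,s/g\}$ in Lemma \ref{Lsignal}, with $\omega=1$ where $g=0$. Then $\omega g\le s$ and $\theta=\Theta_s^2=\kappa\tau$. Multiplying the $(i,j)$-th term of \eqref{rep} by $\omega(Z_i)\le1$, we get
\[
T\ge T^\circ+S_1+2S_2-V,\qquad\text{where }V=\sum w_{ij}\1\{g(Z_i)>s\}\xi_{ij}^2 .
\]
By \eqref{kappa}, $(F+G)\{g>s\}\le\lambda\kappa$. So Jensen's inequality and (F3) give $\E V^2\le C\lambda^3\kappa\le C\kappa\tau^2$. Now $T-T_\pi\ge\kappa\tau+W$, where
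\[
W=(T^\circ-\mu_0)+(S_1-\theta)+2S_2-V-(T^\circ_\pi-\mu_0)-(T_\pi-T^\circ_\pi).
\]
We have $\lambda\theta s=\kappa\tau^2$, and $\lambda^2\Theta^2\le\lambda^3\kappa\le\kappa\tau^2$ by \eqref{compare}. Hence Lemmas \ref{Lnull}--\ref{Lsignal} give $\E W^2\le C\kappa\tau^2$. Therefore
\[
\E(p)=\P(T_\pi\ge T)\le\P(W\le-\kappa\tau)\le C/\kappa .
\]
The bound on the type II error follows from Markov's inequality.
\end{proof}

For a symmetric matrix $A$, let $\|A\|$ be its Frobenius norm. Let $A_+$ be the matrix obtained by replacing its negative eigenvalues by zero.

\begin{lemmaA}\label{Lquad}
For $0<\delta\le\Lambda$, there exist $c,\eta>0$ with the following property. Let $A$ be a symmetric $h\times h$ matrix with zero diagonal, $\|A\|\le\Lambda$, $\|A_+\|\ge\delta$ and $\max_r\sum_tA_{rt}^2\le\eta$. If $\eps$ is uniform on $\{-1,1\}^h$, then $\P(\eps^\top A\eps>4\Lambda)\ge c$.
\end{lemmaA}

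\begin{proof}[\bf Proof]
We use the following case of Theorem 2.1 of \citet{MOO}. Suppose that the squared coefficients of a multilinear quadratic form sum to one, and those involving any one variable sum to at most $x$. Then its distribution functions under independent random signs and under independent standard normal variables differ by at most $Cx^{1/16}$.

So, with an error of at most $C(\eta/\delta^2)^{1/16}$, we may replace $\eps$ by a standard normal vector. As $A$ has trace zero, the form is then distributed as $\sum v_j(W_j^2-1)$, where the $v_j$'s are the eigenvalues and the $W_j$'s are independent standard normal variables. By Chebyshev's inequality, the sum of any subset of these terms is at least $-2\Lambda$ with probability at least $1/2$. It is thus enough to find a subset whose sum exceeds $6\Lambda$ with probability bounded below in terms of $\delta$ and $\Lambda$.

Let $\delta'>0$. If $\max v_j<\delta'$, take all terms with $v_j>0$. By the Berry--Esseen theorem, the distribution function of their sum is within $C\delta'/\delta$ of that of a centered normal variable with variance at least $2\delta^2$. This suffices if $\delta'=\delta'(\delta,\Lambda)$ is small. If $\max v_j\ge\delta'$, the term with the largest eigenvalue exceeds $6\Lambda$ with probability at least $\P\{\delta'(W_1^2-1)>6\Lambda\}>0$. Finally, choose $\eta$ small.
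\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{lower}]
It is enough to show that $\liminf\E(p)>0$ along every sequence of problems with $n\to\infty$, $n\le m\le Rn$ and $\kappa\le\kappa_0$. The last claim of the theorem then follows from $\E(p)\le c/2+\P(p\ge c/2)$.

We swap observations in pairs, a standard symmetrization for permutation statistics \citep[see][]{KBW}. We also use the inequality of \citet{McD}. If changing any one of $N$ independent variables changes a function by at most $a$, then the function deviates from its mean by more than $x$ with probability at most $2e^{-2x^2/(Na^2)}$.

\medskip\noindent
\emph{Step 1: Removing rare centers.}
The set $\Omega=\{g>s\}$ satisfies $(F+G)(\Omega)\le\kappa_0\lambda$. With probability at least $(1-\kappa_0\lambda)^N\ge c$, it contains no observation. Given this event, the samples come from $\tilde F=F(\cdot\mid\Omega^c)$ and $\tilde G=G(\cdot\mid\Omega^c)$. These satisfy (A) and are within $\kappa_0\lambda$ of $F$ and $G$ in total variation. For large $n$, they are at most $2F$ and $2G$. Marking the quantities for this pair with a tilde, we get
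\[
\tilde\Theta^2\le8\int_{\Omega^c}g\,d(F+G)+C\lambda^2\le C\tau .
\]
Also, $\Gamma_F$ and $\Gamma_G$ change by $O(\lambda)$ uniformly, and $\nu$ changes by $O(\lambda)$ in total variation. So $|\tilde\sigma^2-\sigma^2|\le C\lambda$, and hence $\tau\le C\tilde\tau$. It suffices to prove the claim for $(\tilde F,\tilde G)$. We therefore drop the tildes and assume, in place of $\kappa\le\kappa_0$, that $\Theta^2\le C\tau$.

Now $\lambda^2\Theta^2=o(\tau^2)$. So Lemmas \ref{Lnull} and \ref{Lperm} give
\begin{equation}\label{tight}
\E(T^\circ-\mu_0)^2\le C\tau^2\ \text{ for every allocation},\qquad T_\pi-T_\pi^\circ=o_P(\tau).
\end{equation}
With $\omega=1$ in Lemma \ref{Lsignal}, we have $T=T^\circ+S_1+2S_2$ and $S_1\ge0$. Thus
\begin{equation}\label{tightT}
\E|T-\mu_0|\le C\tau .
\end{equation}

\medskip\noindent
\emph{Step 2: Random swaps.}
Let $h=\lfloor n/(4+4R)\rfloor$. Call an allocation \emph{good} if each block has at least $3h$ positions of each type. Under a uniform $\pi$, these four counts have means at least $4h$ and variances at most $n$. So the allocation is good with probability tending to one. In Steps 2--4, we condition on a good allocation. All estimates are uniform in it.

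Choose $P\in\{F,G\}$ with $\sigma_P^2\ge\sigma^2/2$. By a rule that depends only on the allocation, choose $h$ disjoint pairs of positions $(r^+,r^-)\in I_1\times I_2$, $r=1,\ldots,h$, all of type $P$. Choose also a set $J\subset I_1$ of $2h$ other positions, $h$ of each type. Let $\eps$ be uniform on $\{-1,1\}^h$ and independent of everything else. Let $Z^\eps$ be the permuted sample $Z$ with the entries of the $r$-th pair swapped whenever $\eps_r=-1$.

Each swap is a bijection of the set of permutations having the given allocation. Hence $Z^\eps$ is the pooled sample rearranged by a permutation $\pi'$ that is again uniform and independent of the data. Here we set $\pi'=\pi$ if the allocation is not good.

Let $f(\eps)=T^\circ(Z^\eps)=T^\circ_{\pi'}$, and let $\E_\eps$ denote expectation over $\eps$ alone. Each summand in \eqref{QD} is $O(n^{-4})$, and it depends on $\eps_r$ only if its tuple meets the $r$-th pair. So $f$ is a multilinear polynomial of degree at most four. Write its homogeneous parts as
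\[
f(\eps)=f_0+f_1(\eps)+\eps^\top A\eps+f_3(\eps)+f_4(\eps),
\]
where $A_{rr}=0$ and $A_{rt}=\frac12\E_\eps\{f(\eps)\eps_r\eps_t\}$ for $r\ne t$. Only a bounded number of summands contribute to each coefficient of $f_4$. This fact, Parseval's identity and \eqref{tight} give
\begin{equation}\label{parseval}
\E_\eps f_4^2\le Cn^{-4}=o(\tau^2),\qquad\E\{(f_0-\mu_0)^2+2\|A\|^2\}\le C\tau^2 .
\end{equation}

We record one identity. Put $e_\B(x)=\1\{x\in\B\}-P(\B)$. For a probability measure $\nu'\le4\nu$, let $K_{\nu'}(x,y)=\int e_\B(x)e_\B(y)\,d\nu'(\B)$. Then
\[
\int K_{\nu'}(x,y)^2\,dP(y)=\iint e_\B(x)e_{\B'}(x)\Gamma_P(\B,\B')\,d\nu'\,d\nu' ,
\]
and therefore
\begin{equation}\label{K}
\sup_x\int K_{\nu'}(x,y)^2\,dP(y)\le4\sigma,\qquad\iint K_{\nu'}^2\,dP\,dP\le16\sigma^2 .
\end{equation}

\medskip\noindent
\emph{Step 3: The rows of $A$ are small.}
Only the $O(n^2)$ tuples that meet both the $r$-th and the $t$-th pair contribute to $A_{rt}$. An observation outside these pairs affects $O(n)$ of the contributions, so changing it changes $n^2A_{rt}$ by $O(1/n)$. Let $\bar A_{rt}$ be the conditional mean of $n^2A_{rt}$ given the observations in the two pairs. McDiarmid's inequality and a union bound give $\max_{r,t}|n^2A_{rt}-\bar A_{rt}|=o_P(1)$.

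The triples, and the quadruples with three or more indices in the two pairs, contribute $O(1/n)$ to $\bar A_{rt}$. Any other quadruple $(i,j,k,l)$ contributes zero unless one of $k,l$ lies in each pair. In that case, for fixed $\eps$, the conditional mean of $e_{ijk}e_{ijl}$ is $K_{P_i\otimes P_j}$ evaluated at one observation from each pair. By \eqref{K},
\[
\E(\bar A_{rt}^2\mid Z_{r^+},Z_{r^-})\le C(\sigma+n^{-2}).
\]
Given the $r$-th pair, the variables $\bar A_{rt}^2$, $t\ne r$, are independent and bounded. Another use of McDiarmid's inequality and a union bound gives $\max_r\sum_t\bar A_{rt}^2\le Cn\sigma+o_P(n)$. Since $\tau^2\ge n^{-5/2}\sigma$ and $\tau^2\ge n^{-3}$, we conclude that
\begin{equation}\label{rows}
\max_r\sum_tA_{rt}^2\le Cn^{-3}\sigma+o_P(n^{-3})=o_P(\tau^2).
\end{equation}

\medskip\noindent
\emph{Step 4: The positive part of $A$ is large.}
We test $A$ against a non-negative definite matrix. Let $\hat\nu$ be the law of $\B(u,v)$ when $u$ is uniform on $\{Z_q:q\in J\}$ and, independently, $v\sim M$. Let $\Psi$ be the Gram matrix in $L^2(\hat\nu)$ of the functions $\phi_r(\B)=e_\B(Z_{r^+})-e_\B(Z_{r^-})$, which are bounded by one. With $K_u(x,y)=\int e_{\B(u,v)}(x)e_{\B(u,v)}(y)\,dM(v)$, we have
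\[
\Psi_{rt}=\frac1{2h}\sum_{q\in J}\ \sum_{x\in\{r^+,r^-\}}\ \sum_{y\in\{t^+,t^-\}}\varsigma_x\varsigma_y\,K_{Z_q}(Z_x,Z_y),
\]
where $\varsigma_x=1$ for $x\in I_1$ and $\varsigma_x=-1$ for $x\in I_2$.

Let $r\ne t$. Given the two pairs, $\Psi_{rt}$ is an average of $2h$ independent bounded variables, and its mean is $\sum_{x,y}\varsigma_x\varsigma_yK_\nu(Z_x,Z_y)$. By \eqref{K}, $\E\Psi_{rt}^2\le C(\sigma^2+1/n)$, and so $\E\|\Psi\|^2\le Cn^2s^2$. Changing an observation in $J$ changes every entry of $\Psi$ by at most $1/h$. Changing an observation in a pair changes one term of the operator $\sum_r\phi_r\otimes\phi_r$, whose Hilbert--Schmidt norm equals $\|\Psi\|$. In both cases, $\|\Psi\|$ changes by at most $2$. As $\sqrt n\le ns$, McDiarmid's inequality gives
\begin{equation}\label{psi}
\E\|\Psi\|^4\le C(ns)^4 .
\end{equation}

Next, $\Psi_{rt}(Z^\eps)=\eps_r\eps_t\Psi_{rt}(Z)$, and $Z^\eps$ has the same law as $Z$. Hence $\E(A_{rt}\Psi_{rt})=\frac12\E(T^\circ\Psi_{rt})$ for $r\ne t$. Fix $q,x,y$, and expand $\varsigma_x\varsigma_y\E\{T^\circ K_{Z_q}(Z_x,Z_y)\}$ by \eqref{QD}. The kernel $K_u$ is centered under $P$ in each argument, so only tuples containing both $x$ and $y$ contribute. A quadruple must also have $\{k,l\}\subset\{x,y,q\}$. This leaves three cases.
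\begin{itemize}
\item[(i)] \emph{Quadruples with $\{k,l\}=\{x,y\}$.} Here $\varsigma_x\varsigma_ya_{ijx}a_{ijy}\ge m^{-2}$, and the expectation is
\[
\E\int\Gamma_P(\B_{ij},\B(Z_q,v))^2\,dM(v)\ge0 .
\]
We keep two groups of these non-negative terms. First, take $i,j\in I_1\setminus\{x,y,q\}$. Since the allocation is good, $\sum w_{ij}P_i\otimes P_j\ge c\nu$ over these $i,j$. After averaging over $q\in J$, this group contributes at least $cn^{-2}\sigma_P^2$.

Second, take $i=q$ and $j\in I_1\setminus\{x,y,q\}$ of type $P$. These $w_{ij}$'s sum to at least $c/n$. The two balls are now concentric. Using $M\ge P/2$ and (A), we see that the expectation is at least
\[
\frac12\int_0^1\!\!\int_0^1(\min\{a,b\}-ab)^2\,da\,db=\frac1{180}.
\]
So this group contributes at least $cn^{-3}$.
\item[(ii)] \emph{Quadruples with $\{k,l\}=\{x,q\}$ and $y\in\{i,j\}$, or the same with $x$ and $y$ exchanged.} There are $O(n)$ of them. Integrating over $Z_x$ (respectively $Z_y$) first, we bound the absolute value of the expectation by $\E\int|\Gamma_P(\B_{ij},\B(Z_q,v))|\,dM(v)$. This is at most $C\sigma$, because $q\notin\{i,j\}$ makes the balls independent. The total is $O(n^{-3}\sigma)$.
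\item[(iii)] \emph{Triples.} There are $O(n)$ triples that contain $x$ and $y$ but not $q$. Integrating over $Z_q$ first and using \eqref{K}, we bound each expectation in absolute value by $\E|K_{P_q\otimes M}(Z_x,Z_y)|\le4\sigma$. Only a bounded number of triples also contain $q$. The total is $O(n^{-3}\sigma+n^{-4})$.
\end{itemize}
Case (i) gives at least $cn^{-2}s^2$. Since $s\ge n^{-1/2}$, the other two cases give $o(n^{-2}s^2)$. Summing over $r\ne t$, we obtain $\E\,\mathrm{tr}(A\Psi)\ge cs^2$ for large $n$.

As $\Psi$ is non-negative definite, $\mathrm{tr}(A\Psi)\le\|A_+\|\,\|\Psi\|$. For $\delta>0$, let $\mathcal E=\{\|A_+\|\ge\delta\tau\}$. H\"older's inequality, \eqref{parseval} and \eqref{psi} give
\[
cs^2\le\delta\tau\,\E\|\Psi\|+(\E\|A\|^2)^{1/2}(\E\|\Psi\|^4)^{1/4}\,\P(\mathcal E)^{1/4}\le Cs^2\{\delta+\P(\mathcal E)^{1/4}\}.
\]
So there are constants $\delta\in(0,1)$ and $c_1>0$ such that $\P(\mathcal E)\ge c_1$.

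\medskip\noindent
\emph{Step 5: Conclusion.}
The statistic $T$ is independent of $\pi$, so \eqref{tightT} also holds given the allocation. By \eqref{tightT} and \eqref{parseval}, we can fix $\Lambda\ge1$ so that, with probability at least $c_1/2$,
\[
\|A_+\|\ge\delta\tau,\qquad\|A\|\le\Lambda\tau,\qquad f_0\ge\mu_0-\Lambda\tau,\qquad T\le\mu_0+\Lambda\tau .
\]
By \eqref{rows}, for large $n$ there is an event of probability at least $c_1/4$ on which these inequalities hold and $A/\tau$ satisfies all conditions of Lemma \ref{Lquad}. This event does not involve $\eps$. On it, Lemma \ref{Lquad} and \eqref{parseval} show that, for some constant $c_2>0$, at least a proportion $c_2$ of the sign vectors satisfy $\eps^\top A\eps>4\Lambda\tau$ and $f_4(\eps)\ge-\Lambda\tau$. For such $\eps$,
\[
\tfrac12\{f(\eps)+f(-\eps)\}=f_0+\eps^\top A\eps+f_4(\eps)>T+\tau .
\]
So $f(\eps)>T+\tau$ for at least a proportion $c_2/2$ of the sign vectors. Averaging over the allocations, we get $\liminf\P(T^\circ_{\pi'}>T+\tau)\ge c_1c_2/8$. By \eqref{tight} applied to $\pi'$, it follows that
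\[
\liminf\E(p)=\liminf\P(T_{\pi'}\ge T)\ge c_1c_2/8 .\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{iff}]
By Theorems \ref{upper} and \ref{lower}, (a) is equivalent to $\E(p)\to0$. This is equivalent to (b), as $0\le p\le1$. The Monte Carlo test rejects if all $B$ permuted values are below $T$, and it accepts if none of them is. So its type II error lies between $\E(p^B)\ge\{\E(p)\}^B$ and $B\,\E(p)$. Hence (c) is also equivalent to $\E(p)\to0$.
\end{proof}

\begin{lemmaA}\label{Lsphere}
Let $d\ge2$, and let $F$ and $G$ have densities with values in $[1/L,L]$ with respect to $H$. Then (A) holds for the $\ell_2$ distance, and
\[
\sigma^2\le\frac{L^4}{2d},\qquad\Theta^2\le\frac Cd,\qquad\Theta^2\le C\,\Theta_t^2\ \text{ for all }t\ge\frac1d,
\]
where $C$ depends only on $L$.
\end{lemmaA}

\begin{proof}[\bf Proof]
Assumption (A) holds because $x^\top u$ has no atoms under $H$. For fixed $r$, consider the operator on $L^2(H)$ that sends $\phi$ to the function $u\mapsto\mathrm{Cov}_H(\phi,\1\{\|\cdot-u\|\le r\})$. Its squared Hilbert--Schmidt norm is at most $1/4$, and it annihilates constants. By the Funk--Hecke formula, it acts as a scalar on the spherical harmonics of each degree. For positive degrees, these spaces have dimension at least $d$. So its squared operator norm is at most $1/(4d)$. Under $H\otimes H$, the radius of a ball is independent of its center. Therefore
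\begin{equation}\label{FH}
\int\mathrm{Cov}_H(\phi,\1_\B)^2\,d(H\otimes H)(\B)\le\frac1{4d}\int\phi^2\,dH .
\end{equation}
We have $\Gamma_P(\B',\B)=\mathrm{Cov}_H(\phi,\1_\B)$ for $\phi=\{\1_{\B'}-P(\B')\}\,dP/dH$, and $\nu\le L^2H\otimes H$. This gives the bound on $\sigma^2$.

Put $g_0(u)=\int\Delta(\B(u,v))^2\,dH(v)$, so that $g_0/L\le g\le Lg_0$. Taking $\phi=d\Delta/dH$ in \eqref{FH}, we get $\int g_0\,dH\le L^2/(4d)$, and hence $\Theta^2\le C/d$.

It remains to show that $\int g_0\,dH\le C\int\min\{g_0,t\}\,dH$. If $H\{g_0>t\}\ge1/2$, the integral on the right is at least $1/(2d)$, and we are done. Suppose that $H\{g_0>t\}<1/2$.

Two caps of equal radius whose centers make an angle $\vartheta$ have a symmetric difference of $H$-measure at most $\vartheta/\pi$. Indeed, on each circle parallel to the plane spanned by the centers, they cut out two equal arcs rotated by $\vartheta$. By the triangle inequality in $L^2$, $\sqrt{g_0}$ is thus $L$-Lipschitz for the geodesic distance.

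Let $\phi=(\sqrt{g_0}-\sqrt t)_+$. It vanishes on at least half of the sphere, so $(\int\phi\,dH)^2\le\frac12\int\phi^2\,dH$. The Poincar\'e inequality on the sphere states that $\Var_H(\phi)\le(d-1)^{-1}\int\|\nabla\phi\|^2\,dH$. Hence
\[
\int\phi^2\,dH\le2\Var_H(\phi)\le\frac{2L^2}{d-1}H\{g_0>t\}\le4L^2\,t\,H\{g_0>t\}\le4L^2\int\min\{g_0,t\}\,dH .
\]
The claim follows from $g_0\le2\min\{g_0,t\}+2\phi^2$.
\end{proof}

The next lemma uses the usual mixture argument \citep[see][]{Baraud}. The scale $\delta^2\asymp\sqrt d/n$ is the one known for testing uniformity on the sphere \citep{CPV}.

\begin{lemmaA}\label{Lmix}
For $(F,G)=(F_{w,\delta},H)$, we have $\Theta^2\ge\delta^2/(144d)$. If $\delta^2=a\sqrt d/n\le1/4$ with $0<a\le1$, then every level $\alpha$ test has power at most $\alpha+a$ against $(F_{w,\delta},H)$ for some $w$.
\end{lemmaA}

\begin{proof}[\bf Proof]
Let $W,W'$ be independent copies of one coordinate under $H$, with distribution function $\Phi_d$. We have $\E W^2=1/d$ and $\E W^{2k}\le(2k-1)!!/d^k$. By H\"older's inequality, $(\E|W|)^2\ge(\E W^2)^3/\E W^4\ge1/(3d)$. By rotational symmetry, $\int u\,\Phi_d(x^\top u)\,dH(u)=x\,\E\{W\Phi_d(W)\}$ for unit vectors $x$. Also, $\E\{W\Phi_d(W)\}=\frac14\E|W-W'|\ge\frac14\E|W|$. Hence
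\begin{align*}
\iint\Delta(\B(u,v))\,u^\top w\,dH(u)\,dH(v)
&=\delta\iint\mathrm{sign}(x^\top w)\,\Phi_d(x^\top u)\,u^\top w\,dH(u)\,dH(x)\\
&=\delta\,\E|W|\;\E\{W\Phi_d(W)\}\ge\frac{\delta}{12d}.
\end{align*}
By the Cauchy--Schwarz inequality, the left side is at most $\Theta/\sqrt d$. This proves the first claim.

Now draw $w$ from $H$, and let $\mathcal L$ be the likelihood ratio of the resulting mixture with respect to the null $F=G=H$. Put $\varrho=(2/\pi)\arcsin W$, which is symmetric and satisfies $|\varrho|\le|W|$. Under the null,
\[
\E\mathcal L^2=\E(1+\delta^2\varrho)^n\le\E\cosh(n\delta^2W)\le\exp\{n^2\delta^4/(2d)\}\le1+a^2 .
\]
So the average power of a level $\alpha$ test is at most $\alpha+\E|\mathcal L-1|\le\alpha+a$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{scale}]
On $\mathcal F_t(C_0\lambda t)$, we have $s\le t$, and so $\kappa>C_0$ by \eqref{compare}. Theorem \ref{upper} gives (b) with $C_0=C/(\alpha\zeta)$.

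For (a), use the unit sphere in the first $d_0=\lceil8/t^2\rceil$ coordinates, and note that $d_0\le9/t^2\le9n$. Take $a=\min\{1/12,1-\alpha-\zeta\}$ and $\delta^2=a\sqrt{d_0}/n\le1/4$. By Lemma \ref{Lsphere} with $L=2$ and Lemma \ref{Lmix}, every pair $(F_{w,\delta},H)$ has $\sigma\le t$ and
\[
\Theta_t^2\ge c\,\Theta^2\ge\frac{ca}{n\sqrt{d_0}}\ge ca\lambda t .
\]
By Lemma \ref{Lmix}, any level $\alpha$ test has type II error at least $\zeta$ at one of these pairs.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{sphere}]
Let $t=L^2/\sqrt d$. Lemma \ref{Lsphere} and $d\le n$ give $s\le t$, and then $\kappa\ge\Theta_t^2/(\lambda t)\ge c\,\Theta^2\sqrt d/\lambda$. So (b) follows from Theorem \ref{upper}. For (a), apply Lemma \ref{Lmix} with $a=\min\{1/4,1-\alpha-\zeta\}$. The pairs used there have densities in $[1/2,3/2]$ and satisfy $\Theta^2\ge a\lambda/(576\sqrt d)$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{trunc}]
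Let $n=m$, $d=n^2$ and $F_0=F_{w,1/2}$. For the pair $(F_0,H)$, the continuous function $g_0$ from the proof of Lemma \ref{Lsphere} satisfies $g_0(w)=\frac14\int_0^1\min\{x,1-x\}^2\,dx=1/48$. Let $H_1$ be the uniform distribution on a cap around $w$ on which $g_0\ge1/100$. Define
\[
F=(1-1/n)F_0+H_1/n,\qquad G=(1-1/n)H+H_1/n .
\]
For this pair, $g\ge(1-1/n)^3g_0$, and so $\Theta^2\ge c/n$. Lemma \ref{Lsphere} and the total variation argument of Step 1 in the proof of Theorem \ref{lower} give $\sigma^2\le8/d+C/n$. Hence $\Theta^2/(\lambda s)\ge c\sqrt n$.

With probability $(1-1/n)^{2n}\ge c$, no observation is drawn from the component $H_1$. The samples then come from $(F_0,H)$. For that pair, \eqref{compare} and Lemma \ref{Lsphere} give $\kappa\le Cn^{3/2}/d\to0$. So $\liminf\E(p)>0$ by Theorem \ref{lower}.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{normal}]
Let $\pm\mu$ be the two mean vectors and $b=\|\mu\|^2=d^{1-2\beta}=o(\sqrt d)$. Take independent $X\sim F$ and $U,V,U',V'\sim M$. Given the mixture components of the last four, the differences
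\[
\|X-U\|^2-\|V-U\|^2\qquad\text{and}\qquad\|X-U'\|^2-\|V'-U'\|^2
\]
are sums of $d$ independent terms with bounded third moments. Their means are $O(b)$, their variances are $(12+o(1))d$, and their covariance is $(2+o(1))d$. By the central limit theorem,
\[
\sigma\ge\iint\Gamma_F\,d\nu\,d\nu=\P\{X\in\B(U,V)\cap\B(U',V')\}-\P\{X\in\B(U,V)\}^2\to\frac{\arcsin(1/6)}{2\pi}.
\]
So $\sigma\asymp1$, and $\kappa\asymp\Theta^2/\lambda$ by \eqref{compare}.

Let $f_{k,a}$ be the chi-square density with $k$ degrees of freedom and noncentrality $a$. The derivative of its distribution function with respect to $a$ is $-f_{k+2,a}$. Under $F$ and $G$, the squared distance from $u$ has density $f_{d,a_1}$ and $f_{d,a_2}$, where $a_1=\|u-\mu\|^2$ and $a_2=\|u+\mu\|^2=a_1+4u^\top\mu$. Therefore
\[
g(u)=\int\Big\{\int_{a_1}^{a_2}f_{d+2,a}(x)\,da\Big\}^2f_{d,a_1}(x)\,dx .
\]
For $k\in\{d,d+2\}$, the characteristic function of $f_{k,a}$ at $y$ has modulus at most $(1+4y^2)^{-d/4}$. Fourier inversion gives $f_{k,a}\le C/\sqrt d$ for large $d$. Together with the central limit theorem and dominated convergence, it also shows that the standardized densities converge uniformly to the normal density, uniformly in $a\le2d$. So $f_{k,a}(x)\ge c/\sqrt d$ when $a\le2d$, $|x-k-a|\le6\sqrt d$ and $d$ is large.

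It follows that $g(u)\le C(u^\top\mu)^2/d$ for all $u$. Restricting the outer integral to $|x-d-a_1|\le\sqrt d$, we also get $g(u)\ge c(u^\top\mu)^2/d$ whenever $a_1,a_2\le2d$ and $|u^\top\mu|\le\sqrt d$. For $U\sim F$ or $G$, these conditions hold with probability tending to one. Moreover, $U^\top\mu\sim\mathcal N_1(\pm b,b)$ has second moment $b^2+b$ and fourth moment at most $3(b^2+b)^2$. So the exceptional event carries a vanishing fraction of the second moment. Thus
\[
\Theta^2\asymp(b^2+b)/d=d^{1-4\beta}+d^{-2\beta},\qquad\kappa\asymp d^{\,\gamma-\min\{4\beta-1,\,2\beta\}},
\]
and the result follows from Corollary \ref{iff}.
\end{proof}

\end{document}
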